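\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,dsfont}
\usepackage{enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Def}{Definition}[section]
\newtheorem{Lemma}[Def]{Lemma}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{Ass}[Def]{Assumptions}
\newtheorem{Prob}[Def]{Control problem}
\theoremstyle{definition}
\newtheorem{Rem}[Def]{Remark}
\newtheorem{Ex}[Def]{Example}
\newtheorem{Notation}[Def]{Notation}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.8em}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dx}[1]{\frac{\mathrm d}{\mathrm d #1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
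\newcommand{\Pot}{\mathbb V}
\newcommand{\cB}{\mathbb B}
\newcommand{\Xeq}{\hat X}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathds 1}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\title{Approximate controllability of Cucker--Smale systems\\
with long-range alignment by broadcast inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mean-field Cucker--Smale model with a binary interaction potential and an atomless mass distribution in dimension $d\ge2$. All particles receive the same finitely many $\R^d$-valued input signals, to which they respond with individual sensitivities. For alignment functions with a power tail of exponent $\alpha\in(0,1)$, we prove that the system is approximately controllable in $L^2$ if and only if the sensitivities have nonzero mean, distinguish the particles, and are not symmetrically distributed. In that case the control time can be arbitrarily short. In particular, a single signal can suffice. If the alignment function is also analytic, as in the original model, the positions can be made to converge to any prescribed configuration, while the velocities tend to zero outside a set of times of arbitrarily small measure. The inputs are open-loop and not subject to a bound. The proof combines the impulses that the alignment produces along closed loops with a density theorem for a nonlinear integral operator.
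\end{abstract}

\section{Introduction}

In the Cucker--Smale model \cite{CS}, particles adjust their velocities to each other with a strength that depends on their distance. Together with a binary interaction potential, this gives a port-Hamiltonian system whose resistive element is the alignment \cite{JT}. Happ, Jacob and Totzeck \cite{HJT} recently asked how to bring such a system, on the mean-field level, to a prescribed configuration. They derived a feedback from instantaneous control and proved convergence of the positions when the control operator is surjective, that is, when every particle has its own input. Their second example, a single external agent that attracts all particles in the same way, lies at the opposite extreme. It moves the center of mass and has no influence on the relative positions \cite[Lemma~2.5]{HJT2}.

We ask what a single agent can do if the particles differ in how strongly they respond to it. The particle with label $a$ then receives the acceleration $\beta(a)u(t)$, where $u(t)\in\R^d$ is broadcast to everyone and $\beta(a)$ is a fixed scalar sensitivity. The linearization at a state in which all particles rest at one point suggests that little is gained, because its reachable space is finite-dimensional. The nonlinear system turns out to behave very differently.

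For finitely many particles, several controllability results are available. The Cucker--Smale system is locally controllable through one particle near almost every consensus state \cite{CFPT}, self-propelled swarms with an input for each agent can be driven to flocks and mills \cite{CKRT}, and certain singular particle systems are exactly controllable through one particle \cite{MNR}. On the mean-field level, the input is usually a vector field, and therefore infinite-dimensional, as in \cite{PRT,DMR}. Finitely many inputs stabilize stationary states of McKean--Vlasov equations locally \cite{KMP}, where diffusion leaves only finitely many unstable modes. Ensemble control \cite{LK,ABS} steers a continuum of systems with one signal, but there the members do not interact, and the argument uses Lie brackets of their individual vector fields. We are not aware of a global controllability result for a mean-field Cucker--Smale system with finitely many inputs.

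The present article gives a necessary and sufficient condition. Let $d\ge2$, let the mass distribution be atomless, and let the alignment function approach its limit like $r^{-\alpha}$ with $0<\alpha<1$. This includes the weights for which Cucker and Smale proved unconditional flocking. We show in Theorem~\ref{thm:main} that positions and velocities are approximately controllable in $L^2$ exactly when $\beta$ has nonzero mean, is injective up to a null set, and has a distribution that is not symmetric. The same holds for any finite number of signals. The condition does not involve the potential or the control time, and it can be met by sensitivities arbitrarily close to a constant. For analytic alignment functions, the positions can moreover follow any continuous path with any accuracy. In particular, they can be made to converge to any configuration by means of a control operator of rank $d$. Unlike the feedback of \cite{HJT}, our inputs are open-loop, large and oscillatory, and the velocities tend to zero only outside a small set of times. Proposition~\ref{prop:limits} shows that the last restriction is unavoidable in general.

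The proof has two parts. First, moving the group quickly around a closed loop leaves behind an impulse, because the alignment depends on the positions. Related effects are familiar from swimming at low Reynolds number \cite{SW}. For large loops the normalized impulse becomes independent of the state, so it can serve as a new input direction, and the construction can be iterated. This scheme follows the saturation method of Agrachev and Sarychev \cite{AS}, see also \cite{GHM}. Second, we show that the directions obtained in this way are dense. They are generated by a nonlinear integral operator, so the usual arguments with polynomials or Fourier modes do not apply. We prove a substitute for the Stone--Weierstrass theorem, whose first step borrows the Fourier argument behind the equimeasurability theorem of Plotkin and Rudin, see \cite{Rudin}.

Section~\ref{sec:frame} introduces the model and the control problem. New input directions are constructed in Section~\ref{sec:dir}, and Section~\ref{sec:dens} contains the density theorem. The controllability criterion and the tracking result follow in Section~\ref{sec:main}. In Section~\ref{sec:appl} we apply them to the external agent and to systems of finitely many particles.

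\section{A control framework with broadcast inputs}\label{sec:frame}

\subsection{Running examples}

We use the Lagrangian description of \cite{HJT}. The particles carry labels $a\in\Omega\coloneqq\R^d\times\R^d$, distributed according to a compactly supported Borel probability measure $\mu_0$. Let
\[
E\coloneqq L^2(\mu_0;\R^d),\qquad Q\coloneqq L^\infty(\mu_0;\R^d),
\]
with norms $\norm{\cdot}$ and $\norm{\cdot}_\infty$. Products carry the maximum of the norms. For a function $\phi$ on $\Omega$ we write $\overline\phi\coloneqq\int\phi\dd\mu_0$ and $\delta\phi(a,a')\coloneqq\phi(a)-\phi(a')$. The state $z=(X,V)\in Q\times Q$ evolves by
\begin{equation}\label{eq:sys}
\dx t X_t=V_t,\qquad \dx t V_t=-\Psi(X_t)V_t-\nabla\Pot(X_t)+\cB u(t),
\end{equation}
where the alignment operator is
\[
(\Psi(X)V)(a)=\int\psi(\abs{\delta X(a,a')})\,\delta V(a,a')\dd\mu_0(a').
\]

\begin{Ex}[Identical particles with broadcast inputs]\label{ex:broad}
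Let $B\in\R^{d\times d}$ be symmetric and positive semidefinite, possibly zero, and let $\beta=(\beta_1,\dots,\beta_m)\colon\Omega\to\R^m$ be bounded and Borel. For $u=(u_1,\dots,u_m)\in(\R^d)^m$ put
\[
\nabla\Pot(X)(a)=\int\nabla\mathcal V(\delta X(a,a'))\dd\mu_0(a')+BX(a),\qquad
\cB u=\sum_{k=1}^m\beta_k u_k .
\]
The label enters only through the input.
\end{Ex}

\begin{Ex}[One external agent and individual sensitivities]\label{ex:agent}
Let $B$ be symmetric and positive definite, let $m=1$, and let $\beta\colon\Omega\to(0,\infty)$ be bounded and Borel. An agent at $u\in\R^d$ gives the particle $a$ the acceleration $\beta(a)B(u-X(a))$. This corresponds to
\[
\nabla\Pot(X)(a)=\int\nabla\mathcal V(\delta X(a,a'))\dd\mu_0(a')+\beta(a)BX(a),\qquad \cB u=\beta Bu .
\]
For $\beta=1$ we recover \cite[Example~2.2]{HJT}.
\end{Ex}

In both examples, $\ran(\cB)$ is spanned by the functions $\beta_ke$ with $e\in\R^d$.

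\subsection{Assumptions and control problem}

Unless stated otherwise, we consider either example under the following hypotheses.

\begin{Ass}\label{ass}
\leavevmode
\begin{enumerate}
\item The potential $\mathcal V\in C^1(\R^d;\R)$ is even, and $\nabla\mathcal V$ is locally Lipschitz with at most linear growth.
\item The function $\psi\colon[0,\infty)\to[0,\infty)$ is bounded, and $x\mapsto\psi(\abs x)$ is $C^1$ on $\R^d$.
\item We have $d\ge2$, and there are $\alpha\in(0,1)$, $\psi_\infty\ge0$ and $\kappa\ne0$ such that
\begin{equation}\label{eq:tail}
r^\alpha(\psi(r)-\psi_\infty)\to\kappa\quad\text{as }r\to\infty .
\end{equation}
\end{enumerate}
\end{Ass}

We call $\psi$ \emph{analytic} if $x\mapsto\psi(\abs x)$ is real analytic on $\R^d$. The weights
\begin{equation}\label{eq:CSweight}
\psi(r)=\psi_\infty+\frac{\kappa}{(1+r^2)^{\alpha/2}},\qquad \psi_\infty\ge0,\quad \kappa>0,\quad 0<\alpha<1,
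\end{equation}
are analytic and satisfy \eqref{eq:tail}. For $\psi_\infty=0$ they are those of \cite{CS}.

By (i) and (ii), the maps $\Psi\colon Q\to\mathscr L(Q)$ and $\nabla\Pot\colon Q\to Q$ are Lipschitz on bounded sets, and $\nabla\Pot$ is continuous on $E$. Moreover,
\begin{equation}\label{eq:growth}
\norm{\Psi(X)V}\le C\norm V,\qquad \norm{\nabla\Pot(X)}\le C(1+\norm X),
\end{equation}
and the same bounds hold for $\norm{\cdot}_\infty$. An \emph{input} is a piecewise constant function with finitely many jumps on each bounded interval. For a fixed input, \eqref{eq:sys} has a unique global solution in $Q\times Q$. It depends continuously on the initial state in $\norm{\cdot}_\infty$, uniformly on bounded time intervals.

\begin{Prob}\label{prob}
Given $T>0$, $z^0\in Q\times Q$, $z^1\in E\times E$ and $\eps>0$, find an input such that the solution starting at $z^0$ satisfies $\norm{z_T-z^1}<\eps$.
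\end{Prob}

If this is possible for all $z^0$, $z^1$ and $\eps$, the system is \emph{approximately controllable in time $T$}. We also consider the set-point problem $X_t\to\Xeq$ as $t\to\infty$. The next proposition records what cannot be achieved with finitely many inputs.

\begin{Prop}\label{prop:limits}
Assume only (i) and (ii) of Assumptions~\ref{ass}, and let $\cB$ be any linear operator with finite-dimensional range in $Q$. Let a solution of \eqref{eq:sys} satisfy $X_t\to\Xeq$ in $E$. Then $\nabla\Pot(\Xeq)\in\ran(\cB)$ in each of the following cases:
\begin{enumerate}
\item $V_t\to0$ in $E$;
\item $\psi$ is constant or $d=1$.
\end{enumerate}
\end{Prop}

\begin{proof}
Let $\chi\in C_c^\infty(0,1)$ have integral one. In case (i), testing \eqref{eq:sys} with translates of $\chi$ gives
\[
\int_0^1\Bigl(-\chi'(t)V_{n+t}+\chi(t)\bigl(\Psi(X_{n+t})V_{n+t}+\nabla\Pot(X_{n+t})\bigr)\Bigr)\dd t\in\ran(\cB).
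\]
In case (ii) we have $\Psi(X_t)V_t=\dx t\Lambda(X_t)$ for a Lipschitz map $\Lambda\colon E\to E$. Namely, $\Lambda(X)=\psi\,(X-\overline X)$ if $\psi$ is constant, and $\Lambda(X)(a)=\int\int_0^{\delta X(a,a')}\psi(\abs r)\dd r\dd\mu_0(a')$ if $d=1$. Hence
\[
\int_0^1\bigl(\chi''(t)X_{n+t}-\chi'(t)\Lambda(X_{n+t})+\chi(t)\nabla\Pot(X_{n+t})\bigr)\dd t\in\ran(\cB).
\]
In the respective cases, these integrals tend to $\nabla\Pot(\Xeq)$ as $n\to\infty$, and $\ran(\cB)$ is closed.
\end{proof}

For $\mathcal V(x)=\abs x^2/2$, for instance, the condition $\nabla\Pot(\Xeq)\in\ran(\cB)$ leaves only a finite-dimensional family of targets.

\section{Input directions generated by the alignment}\label{sec:dir}

In this section we work in $Q$, and $\mu_0$ may have atoms. We keep track of how far the positions move during a fast maneuver.

\begin{Def}
Let $z=(X,V)$ and $z'$ belong to $Q\times Q$, and let $r\in[0,\infty]$. We write $z\leadsto_r z'$ if for every $\eps>0$ there is an input on an interval $[0,\tau]$ with $\tau<\eps$ such that the solution starting at $z$ satisfies
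\[
\norm{z_\tau-z'}_\infty<\eps\qquad\text{and}\qquad \max_{0\le t\le\tau}\norm{X_t-X}_\infty<r+\eps .
\]
\end{Def}

The set $\{z'\mid z\leadsto_rz'\}$ is closed in $Q\times Q$. If $z\leadsto_rz'$ for all $r>0$, then $z\leadsto_0z'$. Furthermore, with $z'=(X',V')$,
\begin{equation}\label{eq:concat}
z\leadsto_rz',\quad z'\leadsto_{r'}z''\qquad\Longrightarrow\qquad z\leadsto_{\max\{r,\ \norm{X'-X}_\infty+r'\}}z'' .
\end{equation}
To see this, choose the inputs in reverse order. The second input works for all initial states near $z'$ by continuous dependence, and the first one is then chosen with sufficient accuracy.

\begin{Def}
Put $r_*\coloneqq0$ if $\psi$ is analytic and $r_*\coloneqq\infty$ otherwise. A function $D\in Q$ is an \emph{admissible direction} if
\[
(X,V)\leadsto_{r_*}(X,V+tD)\qquad\text{for all }X,V\in Q\text{ and }t\in\R .
\]
The set of admissible directions is denoted by $\cK$.
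\end{Def}

By the properties above, $\cK$ is a closed linear subspace of $Q$. It contains $\ran(\cB)$. Indeed, under the constant input $u/\tau$ on $[0,\tau]$, the solution is bounded uniformly in $\tau\le1$ by \eqref{eq:growth}. Therefore $X_t-X$ and $V_\tau-V-\cB u$ are of order $\tau$.

Admissible directions can also be used to move the positions.

\begin{Lemma}\label{lem:shift}
For $D\in\cK$ and $X,V\in Q$ we have
\[
(X,V)\leadsto_{\norm D_\infty+r_*}\Bigl(X+D,\ V-\int_0^1\Psi(X+sD)D\dd s\Bigr).
\]
\end{Lemma}

\begin{proof}
Let $\tau\in(0,1]$ and consider the solution with $u=0$ starting at $(X,V+D/\tau)$. The functions $Y_s\coloneqq X_{\tau s}$ and $W_s\coloneqq V_{\tau s}-D/\tau$ solve
\[
\dx sY_s=D+\tau W_s,\qquad \dx sW_s=-\Psi(Y_s)(D+\tau W_s)-\tau\nabla\Pot(Y_s),\qquad (Y_0,W_0)=(X,V).
\]
The right-hand side has linear growth in $(Y,W)$ and is Lipschitz in $(Y,W,\tau)$ on bounded sets. As $\tau\to0$, the solution therefore converges in $Q\times Q$, uniformly on $[0,1]$, to the solution for $\tau=0$. The latter has $Y_s=X+sD$ and ends at the asserted state.

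Given $\eps>0$, fix $\tau<\eps/3$ such that the error is less than $\eps/3$. Now add $D/\tau$ to the velocity, apply $u=0$ for the time $\tau$, and add $-D/\tau$ to the velocity. Since $D\in\cK$, the first and the last step can be realized approximately in arbitrarily short time. Choosing their inputs in reverse order, as for \eqref{eq:concat}, proves the claim.
\end{proof}

\begin{Notation}
Let $\theta\coloneqq1-\alpha\in(0,1)$ and $J(t)\coloneqq\operatorname{sgn}(t)\abs t^\theta$. For a scalar function $\phi\in L^2(\mu_0)$ define
\begin{equation}\label{eq:N}
\cN(\phi)(a)\coloneqq\int J(\phi(a)-\phi(a'))\dd\mu_0(a').
\end{equation}
We have $J(st)=J(s)J(t)$ and $\abs{J(s)-J(t)}\le2\abs{s-t}^\theta$. Hence $\cN$ is continuous on $L^2(\mu_0)$. It preserves boundedness, and it does not change when a constant is added to $\phi$.
\end{Notation}

\begin{Prop}[Saturation]\label{prop:sat}
The linear space
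\[
S\coloneqq\{\phi\in L^\infty(\mu_0)\mid\phi e\in\cK\text{ for all }e\in\R^d\}
\]
contains $\beta_1,\dots,\beta_m$ and satisfies $\cN(S)\subseteq S$.
\end{Prop}

\begin{proof}
The first claim follows from $\ran(\cB)\subseteq\cK$. Fix $\phi\in S$, $X\in Q$ and a unit vector $e_2\in\R^d$. Since $d\ge2$, there is a unit vector $e_1\perp e_2$. We identify the span of $e_1,e_2$ with $\R^2$ and define
\[
F(\xi)(a)\coloneqq\int\psi(\abs{\delta X(a,a')+\delta\phi(a,a')\,\xi})\,\delta\phi(a,a')\dd\mu_0(a'),\qquad \xi\in\R^2 .
\]
Then $F\in C^1(\R^2;L^\infty(\mu_0))$ and $\Psi(X+\phi\xi)(\phi e)=F(\xi)e$ for $e\in\R^2$. For a rectangle $R\subset\R^2$, Green's formula gives
\begin{equation}\label{eq:green}
H(R)\coloneqq\oint_{\partial R}F(\xi)\,(e_1\dd\xi_1+e_2\dd\xi_2)=\int_R\omega(\xi)\dd\xi_1\dd\xi_2,\qquad
\omega\coloneqq(\partial_1F)e_2-(\partial_2F)e_1 .
\end{equation}
For $r\in(0,\infty]$, let $\mathcal H_r$ be the closed linear span of $\{\omega(\xi)\mid\abs\xi<r\}$ in $Q$.

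\smallskip\noindent\textbf{Small loops.} Let $R$ lie in the disc of radius $r<\infty$ about the origin. Consider the polygon that runs from $0$ to a corner of $R$, once around $\partial R$ in either direction, and back to $0$. For each edge $[\xi,\xi']$ we apply Lemma~\ref{lem:shift} with $D=\phi\,(\xi'-\xi)$. The contributions of the first and the last edge cancel. By \eqref{eq:concat}, for all $V\in Q$,
\[
(X,V)\leadsto_{3r\norm\phi_\infty+r_*}(X,V\pm H(R)).
\]
The position returns to $X$, and $H(R)$ does not depend on $V$. Such loops can thus be concatenated without increasing the index. Given $\abs\xi<r$ and $t\in\R$, we traverse a square of side $h$ centered at $\xi$ exactly $\lfloor\abs t/h^2\rfloor$ times, with the appropriate orientation. As $h\to0$, the velocity increment tends to $t\omega(\xi)$. Taking sums and limits, we obtain
\begin{equation}\label{eq:Hr}
(X,V)\leadsto_{3r\norm\phi_\infty+r_*}(X,V+D)\qquad\text{for all }V\in Q,\ D\in\mathcal H_r .
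\end{equation}

We claim that
\begin{equation}\label{eq:Hinf}
(X,V)\leadsto_{r_*}(X,V+D)\qquad\text{for all }V\in Q,\ D\in\mathcal H_\infty .
\end{equation}
If $r_*=\infty$, this follows from \eqref{eq:Hr} by taking the closure. If $\psi$ is analytic, then $F$ and $\omega$ are real analytic, because the Cauchy estimates for $\psi(\abs\cdot)$ are uniform on compact sets and $X$, $\phi$ are bounded. A continuous linear functional that vanishes on $\mathcal H_r$ then vanishes on every $\omega(\xi)$. By the Hahn--Banach theorem, $\mathcal H_r=\mathcal H_\infty$ for all $r>0$. Letting $r\to0$ in \eqref{eq:Hr} gives \eqref{eq:Hinf}.

\smallskip\noindent\textbf{Large loops.} Let $R_0\coloneqq[1,2]\times[-1,1]$. By \eqref{eq:green}, $H(\lambda R_0)\in\mathcal H_\infty$ for every $\lambda>0$. Since the constant $\psi_\infty$ does not contribute to a closed line integral,
\begin{gather*}
H(\lambda R_0)(a)=\int g\bigl(\delta X(a,a'),\lambda\,\delta\phi(a,a')\bigr)\dd\mu_0(a'),\\
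g(x,p)\coloneqq p\oint_{\partial R_0}\bigl(\psi(\abs{x+p\xi})-\psi_\infty\bigr)(e_1\dd\xi_1+e_2\dd\xi_2).
\end{gather*}
For the weight $\abs\xi^{-\alpha}$ the horizontal sides of $R_0$ cancel, so that
\[
\oint_{\partial R_0}\abs\xi^{-\alpha}(e_1\dd\xi_1+e_2\dd\xi_2)=c\,e_2,\qquad
c\coloneqq\int_{-1}^1\bigl((4+s^2)^{-\alpha/2}-(1+s^2)^{-\alpha/2}\bigr)\dd s<0 .
\]
As $0\notin\partial R_0$, the tail condition \eqref{eq:tail} yields $g(x,p)=J(p)(\kappa c\,e_2+o(1))$ as $\abs p\to\infty$, uniformly for $\abs x\le2\norm X_\infty$. For every $\eps>0$ there is thus $C_\eps$ such that
\[
\abs{g(x,p)-\kappa c\,J(p)e_2}\le\eps\abs p^\theta+C_\eps\qquad\text{for all }p\in\R,\ \abs x\le2\norm X_\infty .
\]
It follows that $\lambda^{-\theta}H(\lambda R_0)\to\kappa c\,\cN(\phi)e_2$ in $Q$ as $\lambda\to\infty$. Hence $\cN(\phi)e_2\in\mathcal H_\infty$. This function does not depend on $X$, so \eqref{eq:Hinf} shows that it is an admissible direction. As $e_2$ was arbitrary, $\cN(\phi)\in S$.
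\end{proof}

\begin{Cor}\label{cor:step}
Suppose that $\cK$ is dense in $E$. Let $z=(X,V)\in Q\times Q$, $z^1=(X^1,V^1)\in E\times E$ and $\eps>0$. Then there is an input on an interval $[0,\tau]$ with $\tau<\eps$ such that the solution starting at $z$ satisfies
\[
\norm{z_\tau-z^1}<\eps\qquad\text{and}\qquad\max_{0\le t\le\tau}\norm{X_t-X}\le\norm{X^1-X}+\eps+r_* .
\]
\end{Cor}

\begin{proof}
Choose $D\in\cK$ with $\norm{X+D-X^1}<\eps/4$, and $n\in\N$ with $\norm D_\infty/n<\eps/4$. Applying Lemma~\ref{lem:shift} $n$ times with $D/n$ gives a chain of states with positions $X+jD/n$, $0\le j\le n$, that ends at some $(X+D,V')$. Choose $D'\in\cK$ with $\norm{V'+D'-V^1}<\eps/4$ and append the state $(X+D,V'+D')$.

We realize the $n+1$ links by inputs chosen in reverse order, with total duration less than $\eps$ and accumulated errors less than $\eps/4$. The final state is then within $\eps/2$ of $z^1$. The positions stay within $\eps/2+r_*$ of the segment $[X,X+D]$, which gives the second bound.
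\end{proof}

\section{A density theorem for the operator \texorpdfstring{$\cN$}{N}}\label{sec:dens}

It remains to find out when the space $S$ is dense. We first treat a single sensitivity, and we use its value as the label. Let $\rho$ be a compactly supported Borel probability measure on $\R$, and define $\cN$ on $L^2(\rho)$ as in \eqref{eq:N}.

\begin{Def}
A closed linear subspace $\Sigma$ of $L^2(\rho)$, or of $L^2(\mu_0)$, is \emph{saturated} if it contains the constants and $\cN(\Sigma)\subseteq\Sigma$.
\end{Def}

If $\rho$ is symmetric about a point, the sums of odd functions and constants form a saturated subspace that contains the identity $\id$. For atomless measures, symmetry is the only obstruction.

\begin{Thm}[Density]\label{thm:dens}
Let $\rho$ be atomless and not symmetric about its mean. If $\Sigma\subseteq L^2(\rho)$ is saturated and $\id\in\Sigma$, then $\Sigma=L^2(\rho)$.
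\end{Thm}

We prepare the proof with four lemmas. Throughout this section, $\Sigma$ is saturated and contains $\id$. Double integrals are taken with respect to $\rho\otimes\rho$, and sets are identified if they differ by a null set. For $\phi\in\Sigma$ we define the slope
\[
s_\phi(x,y)\coloneqq\frac{\phi(x)-\phi(y)}{x-y}\quad(x\ne y),\qquad s_\phi(x,x)\coloneqq0 .
\]
Let $\cG$ be the $\sigma$-algebra on $\R^2$ generated by these slopes and the null sets. Every $\Gamma\in\cG$ is symmetric under $(x,y)\mapsto(y,x)$, so we may think of it as the edge set of a graph. The first lemma allows us to restrict the interaction to any such graph.

\begin{Lemma}\label{lem:slope}
\leavevmode
\begin{enumerate}
\item Let $Y\in\Sigma^\perp$ and $w(x,y)\coloneqq\delta Y(x,y)\,J(x-y)$. Then $\iint_\Gamma w=0$ for every $\Gamma\in\cG$.
\item For $\Gamma\in\cG$ and $\phi\in\Sigma$, the function
\[
\cN_\Gamma(\phi)(x)\coloneqq\int\one_\Gamma(x,y)\,J(\delta\phi(x,y))\dd\rho(y)
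\]
belongs to $\Sigma$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\phi\in\Sigma$. The function $\abs w(1+\abs{s_\phi}^\theta)=\abs{\delta Y}(\abs{x-y}^\theta+\abs{\delta\phi}^\theta)$ is integrable. By symmetrization, for every $t\in\R$,
\begin{equation}\label{eq:orth}
0=2\langle Y,\cN(\phi+t\,\id)\rangle=\iint w\,J(s_\phi+t).
\end{equation}
Since $0<\theta<1$, there are constants $c_\theta,C_\theta>0$ with
\[
\int_0^\infty\frac{\sin(ks)}{k^{1+\theta}}\dd k=c_\theta J(s),\qquad
\int_0^\infty\frac{\abs{\sin(ks)}}{k^{1+\theta}}\dd k=C_\theta\abs s^\theta .
\]
Let $\chi$ be a complex Schwartz function such that $\hat\chi(k)\coloneqq\int e^{ikt}\chi(t)\dd t$ belongs to $C_c^\infty(0,\infty)$. We multiply \eqref{eq:orth} by $\chi(t)$ and integrate in $t$. By Fubini's theorem,
\[
\int_0^\infty\frac{\hat\chi(k)}{k^{1+\theta}}\Bigl(\iint w\,e^{iks_\phi}\Bigr)\dd k=0 .
\]
The inner integral is continuous in $k$, and $\hat\chi$ is arbitrary. Hence $\iint w\,e^{is_\phi}=0$ for all $\phi\in\Sigma$.

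The map $\phi\mapsto s_\phi$ is linear. For $\phi_1,\dots,\phi_n\in\Sigma$, the image of the finite signed measure $w\,\rho\otimes\rho$ under $(s_{\phi_1},\dots,s_{\phi_n})$ therefore has vanishing Fourier transform, so it is zero. Dynkin's lemma now gives (i).

The function $\one_\Gamma J(s_\phi)$ is $\cG$-measurable, and its product with $w$ is integrable. By (i) and truncation, $2\langle Y,\cN_\Gamma(\phi)\rangle=\iint w\,\one_\Gamma J(s_\phi)=0$ for every $Y\in\Sigma^\perp$. This proves (ii).
\end{proof}

\begin{Lemma}\label{lem:proj}
For $\Gamma\in\cG$, let $P_\Gamma$ be the orthogonal projection onto
\[
L_\Gamma\coloneqq\{\phi\in L^2(\rho)\mid\delta\phi=0\text{ almost everywhere on }\Gamma\}.
\]
Then $P_\Gamma\Sigma\subseteq\Sigma$.
\end{Lemma}

\begin{proof}
The functional $\mathcal E(\phi)\coloneqq\frac1{2(1+\theta)}\iint_\Gamma\abs{\delta\phi}^{1+\theta}$ is convex and continuous on $L^2(\rho)$. Its gradient is $\cN_\Gamma$ and its zero set is $L_\Gamma$. Let $\phi_0\in\Sigma$, and for $n\in\N$ let $\phi_n$ be the minimizer over $\Sigma$ of
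\[
\phi\mapsto\tfrac12\norm{\phi-\phi_0}^2+n\,\mathcal E(\phi).
\]
The gradient $\phi_n-\phi_0+n\,\cN_\Gamma(\phi_n)$ is orthogonal to $\Sigma$, and it belongs to $\Sigma$ by Lemma~\ref{lem:slope}. So it vanishes, and $\phi_n$ is the minimizer over all of $L^2(\rho)$.

Comparison with $P_\Gamma\phi_0$ shows that $\norm{\phi_n-\phi_0}\le\norm{P_\Gamma\phi_0-\phi_0}$ and $\mathcal E(\phi_n)\to0$. A weak limit point of $(\phi_n)$ thus lies in $\Sigma\cap L_\Gamma$ and is at least as close to $\phi_0$ as $P_\Gamma\phi_0$. It therefore equals $P_\Gamma\phi_0$.
\end{proof}

Let $\cF$ be the family of measurable sets $A\subseteq\R$ with $A\times A\in\cG$. For $\Gamma\in\cG$, we denote the set of isolated vertices by
\[
Z_\Gamma\coloneqq\bigl\{x\in\R\bigm|\rho(\{y\mid(x,y)\in\Gamma\})=0\bigr\}.
\]

\begin{Lemma}\label{lem:iso}
Let $\rho$ be atomless. Then $Z_\Gamma\in\cF$ for every $\Gamma\in\cG$, and $\cF$ is an algebra of sets. If $A\in\cF$ has positive measure and barycenter $x_A\coloneqq\rho(A)^{-1}\int_Ax\dd\rho(x)$, then
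\begin{equation}\label{eq:cut}
\one_A\,(\id-x_A)\in\Sigma .
\end{equation}
\end{Lemma}

\begin{proof}
Let $h\coloneqq P_\Gamma\id$. By Lemma~\ref{lem:proj}, $v\coloneqq\id-h$ belongs to $\Sigma$. Every function supported in $Z_\Gamma$ lies in $L_\Gamma$, and $v\perp L_\Gamma$. Hence $v=0$ on $Z_\Gamma$.

For almost every $x\notin Z_\Gamma$, we have $h(y)=h(x)$ for a set of $y$ of positive measure. Thus $h$ takes only countably many values outside $Z_\Gamma$. Since $\rho$ is atomless, every level set of $v$ meets the complement of $Z_\Gamma$ in a null set. By Fubini's theorem, $Z_\Gamma\times Z_\Gamma=\{s_v=0\}\in\cG$.

The family $\cF$ contains $\R$ and is stable under finite intersections. If $A\in\cF$ has positive measure, then $\R\setminus A=Z_{A\times A}\in\cF$. So $\cF$ is an algebra. Finally, the function in \eqref{eq:cut} is $\id-P_{A\times A}\id$.
\end{proof}

\begin{Lemma}\label{lem:nontrivial}
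Let $\rho$ be atomless and not symmetric about its mean. Then there is $A\in\cF$ with $0<\rho(A)<1$.
\end{Lemma}

\begin{proof}
Let $M$ be the support of $\rho$ and $I$ its convex hull. For $x\in\R$ put
\[
f(x)\coloneqq\int J(x-y)\dd\rho(y),\qquad p(x)\coloneqq\theta\int\abs{x-y}^{-\alpha}\dd\rho(y)\in(0,\infty].
\]
Then $f$ is a continuous representative of $\cN(\id)\in\Sigma$, and $p$ is lower semicontinuous. For $x\ne y$, the slope $s_f(x,y)$ is the average of $p$ over the interval between $x$ and $y$. In particular,
\begin{equation}\label{eq:lsc}
p(x)\le\liminf_{y\to x,\ y\ne x}s_f(x,y).
\end{equation}
Let $\lambda\coloneqq\inf\{s_f(x,y)\mid x,y\in M,\ x\ne y\}$. The sets $\Gamma_n\coloneqq\{s_f<\lambda+1/n\}\in\cG$ have positive measure, so $\rho(Z_{\Gamma_n})<1$. By Lemma~\ref{lem:iso}, we are done unless all $Z_{\Gamma_n}$ are null sets. We assume that they are and show that $\rho$ is symmetric.

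Under this assumption, for almost every $x\in M$ there are $y_n\in M\setminus\{x\}$ with $s_f(x,y_n)\to\lambda$. We may suppose that $y_n\to y\in M$. After discarding countably many $x$, we may also suppose that $M$ accumulates at $x$ from both sides. If $y=x$, then $p(x)\le\lambda$ by \eqref{eq:lsc}. If $y\ne x$, then $s_f(x,y)=\lambda$. The function $f-\lambda\,\id$ is nondecreasing on $M$, so it is constant on the part of $M$ between $x$ and $y$. Again \eqref{eq:lsc} gives $p(x)\le\lambda$. By lower semicontinuity, $p\le\lambda$ on all of $M$.

On the closure of each bounded component of $\R\setminus M$, the function $p$ is convex. Hence $p\le\lambda$ on $I$. On the other hand, the average of $p$ over $I$ is at least $\lambda$, because the endpoints of $I$ belong to $M$. So $f$ is affine on $I$ with slope $\lambda$. We have $\abs{J(t+h)-J(t)}\le4\abs h\abs t^{-\alpha}$ for $t\ne0$, as one sees by distinguishing $\abs h\le\abs t/2$ and $\abs h>\abs t/2$. Since $p$ is finite on $I$, dominated convergence shows that $p=f'=\lambda$ at every point of $I$.

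Let $\tilde\rho$ be the reflection of $\rho$ about the midpoint of $I$. Its potential also equals $\lambda$ on $I$. The signed measure $\nu\coloneqq\rho-\tilde\rho$ therefore satisfies
\[
\int\!\!\int\abs{x-y}^{-\alpha}\dd\nu(x)\dd\nu(y)=0,
\]
and the integral converges absolutely. The kernel $\abs x^{-\alpha}$ is a positive multiple of $\int_0^\infty t^{\alpha/2-1}e^{-tx^2}\dd t$, and each Gaussian is strictly positive definite on finite signed measures. Hence $\nu=0$. So $\rho$ is symmetric about the midpoint of $I$, which is then its mean.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dens}]
After a translation, $\rho$ has mean zero.

\smallskip\noindent\textbf{A set with nonzero barycenter.} We claim that $\int_Ax\dd\rho(x)\ne0$ for some $A\in\cF$. Suppose not. Let $A$ be as in Lemma~\ref{lem:nontrivial} and $A'\coloneqq\R\setminus A$. By \eqref{eq:cut}, $\phi\coloneqq\one_A\id$ belongs to $\Sigma$. For $x\in A$ and $y\in A'$ we have
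\[
s_\phi(x,y)=\frac x{x-y},\qquad 1-s_\phi(x,y)=\frac{-y}{x-y}.
\]
Let $b>0$ be the essential supremum of $\abs y$ over $A'$. For $r>0$, the set
\[
\Gamma\coloneqq\{\,b\abs{s_\phi}<r\abs{1-s_\phi}\,\}\setminus\bigl((A\times A)\cup(A'\times A')\bigr)
\]
belongs to $\cG$. A pair $(x,y)\in A\times A'$ lies in $\Gamma$ exactly when $b\abs x<r\abs y$. Therefore
\[
A\cap\{\abs x\ge r\}=A\cap Z_\Gamma\in\cF .
\]
The same holds with $A'$ in place of $A$. So $\{\abs x\ge r\}\in\cF$, and by assumption
\[
\int_{[r,\infty)}x\dd\rho(x)=\int_{(-\infty,-r]}\abs x\dd\rho(x)\qquad\text{for all }r>0 .
\]
This means that $\rho$ is symmetric, which is a contradiction.

\smallskip\noindent\textbf{Conclusion.} Now let $A\in\cF$ satisfy $\int_Ax\dd\rho(x)\ne0$, and again put $A'\coloneqq\R\setminus A$. Both sets have positive measure, and $x_A\ne x_{A'}$. Subtracting the functions \eqref{eq:cut} for $A$ and $A'$ from $\id$ gives $x_A\one_A+x_{A'}\one_{A'}\in\Sigma$. Hence $\one_A\in\Sigma$, and then also $\one_A\id\in\Sigma$.

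At $(x,y)\in A\times A'$, the slopes of these two functions are $1/(x-y)$ and $x/(x-y)$. They determine $x$ and $y$. Consequently $(C\times C')\cup(C'\times C)\in\cG$ for all Borel sets $C\subseteq A$ and $C'\subseteq A'$.

Let $Y\in\Sigma^\perp$. The function $w$ of Lemma~\ref{lem:slope} is symmetric, so its integral over every such $C\times C'$ vanishes. Thus $Y(x)=Y(y)$ for almost all $(x,y)\in A\times A'$, and $Y$ is constant. Since $\Sigma$ contains the constants, $Y=0$.
\end{proof}

\section{Controllability and asymptotic behavior}\label{sec:main}

We return to the system \eqref{eq:sys}.

\begin{Def}\label{def:nondeg}
The sensitivity $\beta\colon\Omega\to\R^m$ is \emph{nondegenerate} if
\begin{enumerate}[label=\textup{(N\arabic*)},leftmargin=3.5em]
\item $\overline\beta\ne0$;
\item $\beta$ is injective on a Borel set of full measure;
\item $\beta-\overline\beta$ and $\overline\beta-\beta$ have different distributions under $\mu_0$.
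\end{enumerate}
\end{Def}

Let $\Sigma_S$ be the closure of $S+\R\one$ in $L^2(\mu_0)$. By Proposition~\ref{prop:sat} and the continuity of $\cN$, the set $\cN(\Sigma_S)$ lies in the closure of $S$. In particular, $\Sigma_S$ is saturated, and it contains $\beta_1,\dots,\beta_m$.

\begin{Lemma}\label{lem:const}
If $\Sigma_S=L^2(\mu_0)$ and \textup{(N1)} holds, then $\cK$ is dense in $E$.
\end{Lemma}

\begin{proof}
For every Borel set $A$, the closure of $S$ contains $\cN(\one_A)=\one_A-\mu_0(A)$. It thus contains all functions of mean zero. It also contains some $\beta_k$ with nonzero mean, so it equals $L^2(\mu_0)$.
\end{proof}

\begin{Prop}\label{prop:Kdense}
If $\mu_0$ is atomless and $\beta$ is nondegenerate, then $\cK$ is dense in $E$.
\end{Prop}

\begin{proof}
For $\ell\in\R^m$, let $\rho_\ell$ be the distribution of $\ell\cdot\beta$. As $\mu_0$ is atomless, (N2) gives $\delta\beta\ne0$ almost everywhere. By Fubini's theorem, for almost every $\ell$ we have $\ell\cdot\delta\beta\ne0$ almost everywhere, which means that $\rho_\ell$ is atomless. The function
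\[
\ell\mapsto\int\sin\bigl(\ell\cdot(\beta-\overline\beta)\bigr)\dd\mu_0
\]
is real analytic, and it is not identically zero by (N3). Hence, for almost every $\ell$, the measure $\rho_\ell$ is not symmetric about its mean.

The space $\{g\in L^2(\rho_\ell)\mid g(\ell\cdot\beta)\in\Sigma_S\}$ is saturated and contains $\id$. By Theorem~\ref{thm:dens}, $\cos(\ell\cdot\beta)$ and $\sin(\ell\cdot\beta)$ belong to $\Sigma_S$ for almost every $\ell$, and by continuity for every $\ell$.

Let $Y\in\Sigma_S^\perp$. The image of $Y\mu_0$ under $\beta$ has vanishing Fourier transform, so it is zero. An injective Borel map sends Borel sets to Borel sets \cite[Theorem~15.1]{Kechris}, so (N2) implies $Y=0$. Lemma~\ref{lem:const} completes the proof.
\end{proof}

Repeated maneuvers allow the system to follow a prescribed path. Its two components need not be related to each other.

\begin{Prop}[Tracking]\label{prop:track}
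Suppose that $\cK$ is dense in $E$.
\begin{enumerate}
\item The system is approximately controllable in every time $T>0$.
\item Let $z^*=(X^*,V^*)\colon[0,\infty)\to E\times E$ and $\eps\colon[0,\infty)\to(0,\infty)$ be continuous, and let $\eta>0$. For every initial state in $Q\times Q$ there are an input and a set $\mathcal T\subset[0,\infty)$ of Lebesgue measure less than $\eta$ such that
\[
\norm{z_t-z^*_t}\le\eps(t)\qquad\text{for all }t\notin\mathcal T .
\]
If $\psi$ is analytic, the input can be chosen such that in addition
\[
\norm{X_t-X^*_t}\le\eps(t)\qquad\text{for all }t\ge\eta .
\]
\end{enumerate}
\end{Prop}

\begin{proof}
(i) Let $z^0$, $z^1$ and $\eps$ be as in Control problem~\ref{prob}. By \eqref{eq:growth}, there is $\tau_0\in(0,T)$ such that every solution with $u=0$ that starts within $\eps/2$ of $z^1$ stays at distance less than $\eps$ from $z^1$ for the time $\tau_0$. We apply $u=0$ until $T-\tau_0$. By Corollary~\ref{cor:step}, we then come within $\eps/2$ of $z^1$ in a time less than $\tau_0$. For the remaining time we apply $u=0$ again.

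(ii) We choose times $0=t_0<t_1<\dots$ with $t_k\to\infty$ and $t_1<\eta$, and numbers $\eps_k\in(0,1]$, with three properties:
\begin{itemize}
\item $8\eps_k\le\eps(t)$ for $t\in[t_k,t_{k+2}]$;
\item $\norm{z^*_t-z^*_{t_k}}\le\eps_k$ for $t\in[t_k,t_{k+1}]$;
\item a solution with $u=0$ that starts within distance one of $z^*_{t_k}$ moves by at most $\eps_k$ during the time $t_{k+1}-t_k$.
\end{itemize}
By \eqref{eq:growth} and continuity, it suffices to subdivide each interval $[n,n+1]$ finely enough and to use there the value $\eps_k=\min\{1,\frac18\min_{[n,n+2]}\eps\}$.

At time $t_k$ we apply Corollary~\ref{cor:step} with target $z^*_{t_k}$, accuracy $\eps_k$ and duration less than $\min\{2^{-k-1}\eta,\,t_{k+1}-t_k\}$. Then we apply $u=0$ until $t_{k+1}$. Let $\mathcal T$ be the union of the maneuver intervals. Between the end of the $k$-th maneuver and $t_{k+1}$, we have $\norm{z_t-z^*_t}\le3\eps_k$. This proves the first estimate.

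If $\psi$ is analytic, then $r_*=0$. During the $k$-th maneuver with $k\ge1$, Corollary~\ref{cor:step} gives
\[
\norm{X_t-X^*_t}\le\norm{X_t-X_{t_k}}+\norm{X_{t_k}-X^*_{t_k}}+\eps_k\le6\eps_{k-1}+2\eps_k\le\eps(t).\qedhere
\]
\end{proof}

We can now state the main result.

\begin{Thm}[Controllability criterion]\label{thm:main}
Consider Example~\ref{ex:broad} under Assumptions~\ref{ass}, and let $\mu_0$ be atomless. The following are equivalent:
\begin{enumerate}
\item The sensitivity $\beta$ is nondegenerate.
\item The system is approximately controllable in every time $T>0$.
\item The configurations $X_t$ that can be reached from the state $(0,0)$, with arbitrary inputs and times, are dense in $E$.
\end{enumerate}
If $\psi$ is analytic, they are also equivalent to:
\begin{enumerate}[resume]
\item For every initial state in $Q\times Q$, every $\Xeq\in E$ and every $\eta>0$, there are an input and a set $\mathcal T$ of measure less than $\eta$ such that, in $E$,
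\[
X_t\to\Xeq\quad\text{as }t\to\infty,\qquad V_t\to0\quad\text{as }t\to\infty,\ t\notin\mathcal T .
\]
\end{enumerate}
\end{Thm}

\begin{proof}
By Propositions~\ref{prop:Kdense} and~\ref{prop:track}, (i) implies (ii). For analytic $\psi$ it also implies (iv), by taking $z^*=(\Xeq,0)$ and $\eps(t)=e^{-t}$. Each of (ii) and (iv) implies (iii). We now assume (iii) and consider solutions starting at $(0,0)$.

The alignment and the binary forces have mean zero. If $\overline\beta=0$, the center of mass solves $\frac{\mathrm d^2}{\mathrm dt^2}\overline X_t=-B\overline X_t$ and remains zero. This contradicts (iii), so (N1) holds.

The functions $g\circ\beta$ with bounded Borel $g$ form a closed subspace $Q_1\subseteq Q$. It contains $\ran(\cB)$, and it contains $\Psi(X)V$ and $\nabla\Pot(X)$ whenever $X,V\in Q_1$. By uniqueness, $X_t\in Q_1$ for all $t$. By (iii), every element of $E$ is then almost everywhere a Borel function of $\beta$. Applied to the coordinate functions of $\Omega$, this gives (N2).

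Suppose that (N3) fails. Then the distribution $\nu$ of $\beta$ is invariant under the reflection $\sigma(b)\coloneqq2\overline\beta-b$. Consider the closed subspace
\[
Q_2\coloneqq\{g\circ\beta+e\mid g\in L^\infty(\nu;\R^d),\ g\circ\sigma=-g,\ e\in\R^d\}.
\]
It contains $\ran(\cB)$. Since $\nabla\mathcal V$ is odd, the substitution $b'\mapsto\sigma(b')$ in the integrals shows that $\Psi(X)V$ and $\nabla\Pot(X)$ lie in $Q_2$ whenever $X,V\in Q_2$. Hence $X_t\in Q_2$ for all $t$. By (N2), $\nu$ is atomless, so there is a nonzero $h\in L^\infty(\nu;\R^d)$ of mean zero with $h\circ\sigma=h$. The function $h\circ\beta$ is orthogonal to $Q_2$, which contradicts (iii).
\end{proof}

\begin{Rem}
For $m=1$ the control operator has rank $d$. If $B=0$, no operator of smaller rank satisfies (iii), because the center of mass would stay in a proper subspace of $\R^d$. By Proposition~\ref{prop:limits}, the set $\mathcal T$ in (iv) cannot be omitted unless $\nabla\Pot(\Xeq)\in\ran(\cB)$. The same proposition shows that the convergence $X_t\to\Xeq$ fails in general if $\psi$ is constant or $d=1$. It is thus the position dependence of the alignment that holds the group in place against the potential forces.
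\end{Rem}

\section{Application to the external agent and to finite systems}\label{sec:appl}

Propositions~\ref{prop:Kdense} and~\ref{prop:track} hold for both running examples. For the external agent they give the following counterpart to \cite[Theorem~6.3(iii)]{HJT}, where $\cB$ is surjective.

\begin{Thm}[One external agent]\label{thm:agent}
Consider Example~\ref{ex:agent} with $d\ge2$, an atomless measure $\mu_0$, the weight \eqref{eq:CSweight} and a potential as in Assumptions~\ref{ass}(i). Suppose that $\beta$ is injective on a Borel set of full measure and that its distribution is not symmetric about its mean. Then statements (ii) and (iv) of Theorem~\ref{thm:main} and the conclusions of Proposition~\ref{prop:track} hold. For every atomless $\mu_0$ and every $\eps>0$, there is such a $\beta$ with $1\le\beta\le1+\eps$.
\end{Thm}

\begin{proof}
Since $\beta>0$, condition (N1) holds, and Propositions~\ref{prop:Kdense} and~\ref{prop:track} apply. As $\mu_0$ is atomless, there is a Borel bijection $\iota\colon\Omega\to[0,1]$ that maps $\mu_0$ to Lebesgue measure \cite[Theorem~17.41]{Kechris}. The function $\beta\coloneqq1+\eps\iota^2$ has the required properties.
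\end{proof}

\begin{Rem}
The path $z^*$ in Proposition~\ref{prop:track} may be a trajectory of the fully actuated port-Hamiltonian closed loop of \cite[Corollary~4.6]{HJT}. One agent can therefore reproduce the positions of that closed loop with any accuracy after an arbitrarily short initial time.

An injective scalar sensitivity is typically an irregular function of the label. With more signals, smooth choices are available. If $\mu_0$ is atomless and not centrally symmetric, then $\beta(a)=(1,a)\in\R^{2d+1}$ is nondegenerate in Example~\ref{ex:broad}.
\end{Rem}

For finitely many particles, the same method gives a generic statement.

\begin{Thm}[Finitely many particles]\label{thm:finite}
Let Assumptions~\ref{ass} hold, let $\mu_0$ consist of $N\ge2$ atoms with positive masses, and let $m=1$. Identify $\beta$ with the vector $(b_1,\dots,b_N)$ of its values. In both examples, the conclusions of Proposition~\ref{prop:track} hold for all $\beta$ outside a closed Lebesgue null set of $\R^N$.
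\end{Thm}

\begin{proof}
We discard the hyperplanes $\overline\beta=0$ and $b_i=b_j$. It suffices to treat one ordering, say $b_1<\dots<b_N$. With the masses $w_1,\dots,w_N$, put
\[
f_i\coloneqq\sum_{n=1}^Nw_nJ(b_i-b_n),\qquad s_{ij}\coloneqq\frac{f_j-f_i}{b_j-b_i}\quad(i<j).
\]
We identify $L^2(\mu_0)$ with $L^2(\rho)$ for $\rho=\sum_nw_n\delta_{b_n}$ and apply Lemma~\ref{lem:slope}(i) to $\Sigma_S$. That lemma allows atoms. If the $s_{ij}$ are pairwise distinct, then each set $\{(b_i,b_j),(b_j,b_i)\}$ belongs to $\cG$. Every $Y\in\Sigma_S^\perp$ is then constant, and hence zero. By Lemma~\ref{lem:const}, $\cK$ is dense in $E$.

The functions $s_{ij}$ are real analytic on the connected set $\{b_1<\dots<b_N\}$. It remains to show that no two of them coincide identically. For two different index pairs, one of the index intervals is not contained in the other, say $[k,l]\not\subseteq[i,j]$. Let $b_j-b_i\to0$ while the gaps outside $[i,j]$ stay fixed. Then $s_{ij}\ge w_i(b_j-b_i)^{-\alpha}\to\infty$, whereas $s_{kl}$ stays bounded.
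\end{proof}

\begin{Rem}
Our proofs give no bound on the size of the inputs, and they do not provide a continuous feedback law. We also leave open whether Theorem~\ref{thm:main} holds for tails with $\alpha\ge1$, for which the kernel in \eqref{eq:N} is no longer continuous.
\end{Rem}

\begin{thebibliography}{99}

\bibitem{CS} F.~Cucker and S.~Smale. Emergent behavior in flocks. \emph{IEEE Trans. Automat. Control} 52 (2007), 852--862.

\bibitem{JT} B.~Jacob and C.~Totzeck. Port-Hamiltonian structure of interacting particle systems and its mean-field limit. \emph{Multiscale Model. Simul.} 22 (2024). Erratum with J.~Daun and D.~J.~Happ, 2026, arXiv:2301.06121.

\bibitem{HJT} D.~J.~Happ, B.~Jacob and C.~Totzeck. Feedback approaches for set-point stabilization of interacting particle systems. arXiv:2608.17222, 2026.

\bibitem{HJT2} D.~J.~Happ, B.~Jacob and C.~Totzeck. Instantaneous control for stabilization of interacting particle systems: convergence rates and dominant frequencies. arXiv:2611.09838, 2026.

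\bibitem{CFPT} M.~Caponigro, M.~Fornasier, B.~Piccoli and E.~Tr\'elat. Sparse stabilization and control of alignment models. \emph{Math. Models Methods Appl. Sci.} 25 (2015). arXiv:1210.5739.

\bibitem{CKRT} J.~A.~Carrillo, D.~Kalise, F.~Rossi and E.~Tr\'elat. Controlling swarms toward flocks and mills. \emph{SIAM J. Control Optim.} 60 (2022). arXiv:2103.07304.

\bibitem{MNR} L.~Mertz, V.~Nersesyan and M.~Rissel. Controllability and exponential mixing in singular interacting particle systems. arXiv:2607.08435, 2026.

\bibitem{PRT} B.~Piccoli, F.~Rossi and E.~Tr\'elat. Control to flocking of the kinetic Cucker--Smale model. \emph{SIAM J. Math. Anal.} 47 (2015). arXiv:1411.4687.

\bibitem{DMR} M.~Duprez, M.~Morancey and F.~Rossi. Approximate and exact controllability of the continuity equation with a localized vector field. \emph{SIAM J. Control Optim.} 57 (2019). arXiv:1710.09287.

\bibitem{KMP} D.~Kalise, L.~M.~Moschen and G.~A.~Pavliotis. Linearization-based feedback stabilization of McKean--Vlasov PDEs. arXiv:2507.12411, 2025.

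\bibitem{LK} J.-S.~Li and N.~Khaneja. Ensemble control of Bloch equations. \emph{IEEE Trans. Automat. Control} 54 (2009), 528--536.

\bibitem{ABS} A.~Agrachev, Y.~Baryshnikov and A.~Sarychev. Ensemble controllability by Lie algebraic methods. \emph{ESAIM Control Optim. Calc. Var.} 22 (2016), 921--938.

\bibitem{SW} A.~Shapere and F.~Wilczek. Geometry of self-propulsion at low Reynolds number. \emph{J. Fluid Mech.} 198 (1989), 557--585.

\bibitem{AS} A.~Agrachev and A.~Sarychev. Navier--Stokes equations: controllability by means of low modes forcing. \emph{J. Math. Fluid Mech.} 7 (2005), 108--152.

\bibitem{GHM} N.~E.~Glatt-Holtz, D.~P.~Herzog and J.~C.~Mattingly. Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations. \emph{Ann. PDE} 4 (2018).

\bibitem{Rudin} W.~Rudin. $L^p$-isometries and equimeasurability. \emph{Indiana Univ. Math. J.} 25 (1976), 215--228.

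\bibitem{Kechris} A.~S.~Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\end{thebibliography}

\end{document}
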